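# THE OPTIMAL WORST-CASE RATE OF CONSTRAINT-STYLE PRECONDITIONING WITH A VARIABLE (1,1) BLOCK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regularized saddle point systems with matrix $\begin{bmatrix}A&B^T\\B&-C\end{bmatrix}$, where $A\in\mathbb R^{n\times n}$ is positive definite and $C\in\mathbb R^{m\times m}$ is positive semidefinite. Dollar [*SIAM J. Matrix Anal. Appl.*, 29 (2007), pp. 672–684] analyzed preconditioners that replace $A$ by a symmetric $G$, possibly singular or indefinite. We ask how fast any method can converge if it may choose a new $G$ at every step.

Suppose that a deterministic method reaches $B$ only through $q\le\min\{m,n-m\}/12$ preconditioner solves and matrix-vector products. We show that its worst-case error over $B$ is at least half the product of the conjugate gradient factors of the matrices $G$ that it uses. Each factor is computed after discarding $O(q)$ extreme eigenvalues. A simple iteration attains this product with no eigenvalues discarded. For block diagonal problems with many repeated blocks, this determines the minimax error exactly.

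We also prove a lower bound for randomized methods that receive a limited amount of arbitrary precomputed information about $B$. It assumes that $C=0$ and that the admissible $G$ are diagonal on a large subspace on which $A$ couples the variables in pairs.

**Key words.** constraint preconditioning, saddle point systems, variable preconditioning, lower bounds

**AMS subject classifications.** 65F08, 65F10, 65Y20, 68Q17

## 1. Introduction

Optimization methods and mixed finite element methods lead to systems

$$
\underbrace{\begin{bmatrix}A&B^T\\B&-C\end{bmatrix}}_{\mathcal A}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}c\\d\end{bmatrix}.\tag{1.1}
$$

See [2] for a survey. A widely used strategy is to precondition with

$$
\mathcal P(G)=\begin{bmatrix}G&B^T\\B&-C\end{bmatrix},\tag{1.2}
$$

where $G$ belongs to a class for which (1.2) is affordable, such as the diagonal matrices. Keller, Gould, and Wathen [12] analyzed the case $C=0$. Dollar [8] treated semidefinite $C$ and stressed that $G$ need not be definite. Krylov methods for this setting are developed in [7, 9].

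This theory concerns one fixed $G$ inside a Krylov method. It does not say what is achievable with the whole class. One could change $G$ from step to step, as one changes shifts in the ADI method, or combine several preconditioners [4]. One could also use indefinite $G$, for which a single solve may amplify selected components without bound.

The classical lower bounds [15] and their randomized versions [3, 6] concern matrix-vector products, and bounds for proximal oracles [17] use a fixed metric. They do not cover solves in which the method chooses the metric. To our knowledge, no lower bound was known for such solves.

Write $\rho(\kappa)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\rho(\infty)=1$. For positive definite $A$, in exact arithmetic, we prove three results.

- In section 3, solves with any suitably scaled positive definite $G_1,\dots,G_k$ are shown to give the error $\frac12\prod_j\rho(\kappa_j)$. Here $\kappa_j$ is the ratio of the extreme eigenvalues of $A^{-1}G_j$. The iteration also uses solves with $A$.
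- In section 4, we show that no deterministic method does better for the worst $B$, once $O(q)$ extreme eigenvalues are removed from the definition of $\kappa_j$. The method may use $q\le\min\{m,n-m\}/12$ operations involving $B$. The result holds for every $A$, every $C$, and all symmetric $G_j$.
- In section 5, we allow randomization and arbitrary preprocessing of $B$ with bounded output. Under a structural assumption on $A$ and the class, with $C=0$ and in large dimension, we obtain a lower bound of the same form.

Section 6 gives families in which the bounds meet. For these, projected conjugate gradients with one positive definite $G$ has the optimal rate. The lower bounds concern unfavorable dense $B$. They do not exclude gains from singular or indefinite $G$ on particular problems, such as those reported in [9].

## 2. Constraint preconditioners

The following assumptions hold throughout.

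**A1** $A\in\mathbb R^{n\times n}$ is symmetric and positive definite.

**A2** $C\in\mathbb R^{m\times m}$ is symmetric and positive semidefinite, with rank $p$.

**A3** $B\in\mathbb R^{m\times n}$, $m<n$, and $\ker C\cap\ker B^T=\{0\}$.

Let $z_*$ solve (1.1). For $z=(x,y)$ and $z'=(x',y')$, put

$$\langle z,z'\rangle=x^TAx'+y^TCy',\qquad \|z\|=\langle z,z\rangle^{1/2}.$$

This is the usual energy seminorm. The Euclidean norm is written $|\cdot|$, and $\Pi_F$ is the orthogonal projector onto a subspace $F$.

By [8, Theorems 3.1 and 4.1], $\mathcal P(G)^{-1}\mathcal A$ has $2m-p$ unit eigenvalues. The others are those of the pencil $(A+B^TC^+B,\;G+B^TC^+B)$ on $\{x:Bx\in\operatorname{range}C\}$. Suppose that the spectrum of $A^{-1}G$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Then projected conjugate gradients [9], started at a point satisfying the second block row of (1.1), gives

$$\|z_k-z_*\|\le2\rho(\kappa)^k\|z_0-z_*\|.\tag{2.1}$$

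We compare this with a much larger class of methods. A *method* knows $A,C,c,d$ and may compute with them without restriction. It reaches $B$ through two kinds of *operation*:

- a *solve* with $\mathcal P(G)$, for a symmetric $G$ and a right-hand side of its choice;
- a *product* of $B$ or $B^T$ with a vector of its choice.

Every choice may depend on all earlier results, and the output $\tilde z$ may be any function of them. If $\mathcal P(G)$ is singular, the solver may return either a solution or a failure flag, and the method continues.

## 3. Variable preconditioners for the case of positive definite $G$

We keep a point $z$ satisfying the second block row of (1.1) and a point $z'$ satisfying the first. If $u$ satisfies the homogeneous second row and $v$ the homogeneous first row, then

$$\langle u,v\rangle=-(Bu_x)^Tv_y+(Cu_y)^Tv_y=0.\tag{3.1}$$

Thus $z-z_*$ and $z'-z_*$ are orthogonal, and

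$$\|\tfrac12(z+z')-z_*\|=\tfrac12\|z'-z\|.\tag{3.2}$$

This is the hypercircle identity of Prager and Synge [16]. Let $e=z'-z=(e_x,e_y)$. We stop if $\|e\|=0$. Otherwise one step with a given $G$ is

$$
\begin{gathered}
\mathcal P(G)\begin{bmatrix}\xi\\\eta\end{bmatrix}=\begin{bmatrix}(A+G)e_x\\2Ce_y\end{bmatrix},\\
u=(\xi,\ \eta+2e_y),\qquad v=(e_x+A^{-1}G(e_x-\xi),\ -\eta),\\
\tau=\frac{\langle e,u+v\rangle}{\|u+v\|^2},\qquad z\leftarrow z+\tau u,\qquad z'\leftarrow z'-\tau v.
\end{gathered}\tag{3.3}
$$

**THEOREM 3.1.** *Assume A1–A3, and let $G_j$ be symmetric with the spectrum of $A^{-1}G_j$ in $[\kappa_j^{-1/2},\kappa_j^{1/2}]$. A step (3.3) with $G_j$ multiplies $\|e\|$ by at most $\rho(\kappa_j)$. In particular, let $d=0$ and $c^TA^{-1}c=1$, and start from $z=0$, $z'=(A^{-1}c,0)$. After steps with $G_1,\dots,G_k$, the midpoint $\tilde z$ satisfies*

$$\|\tilde z-z_*\|\le\frac12\prod_{j=1}^k\rho(\kappa_j).$$

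*Proof.* We have $Bu_x=Cu_y$ and $Av_x=B^T\eta=-B^Tv_y$. So the two block rows remain satisfied, and $\langle u,v\rangle=0$ by (3.1).

Let $M=\operatorname{diag}(A^{-1}G_j,I)$ and $h=u-e$. Then $Mh=e-v$, so $(I-M)h=u+v-2e$ and $(I+M)h=u-v$. Every eigenvalue $\lambda$ of $M$ satisfies $|1-\lambda|\le\rho(\kappa_j)(1+\lambda)$. Hence

$$\|u+v-2e\|\le\rho(\kappa_j)\|u-v\|=\rho(\kappa_j)\|u+v\|.$$

It follows that $\|u+v\|\neq0$ and that the sine of the angle between $e$ and $u+v$ is at most $\rho(\kappa_j)$. The new $e$ is the component of $e$ orthogonal to $u+v$. This proves the first claim, and (3.2) gives the second. $\square$

The Cayley transform used here also underlies the Peaceman–Rachford and Eyre–Milton iterations [10]. Knyazev and Lashuk [13] showed that a varying preconditioner can reduce conjugate gradients to the speed of steepest descent. Iteration (3.3) avoids this by keeping the point $z'$, at the cost of one solve with $A$ per step. That cost is small when $A$ has small diagonal blocks.

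## 4. Variable preconditioners for the case of arbitrary symmetric $G$

A few outlying eigenvalues cannot govern a lower bound, because a method can deflate them. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A^{-1}G$. For $t\le n/2$, define

$$
\kappa_t(G)=\begin{cases}\lambda_t/\lambda_{n+1-t}&\text{if }\lambda_{n+1-t}>0,\\ \lambda_{n+1-t}/\lambda_t&\text{if }\lambda_t<0,\\ \infty&\text{otherwise.}\end{cases}
$$

**THEOREM 4.1.** *Let $A$ and $C$ satisfy A1–A2, let $d=0$ and $c^TA^{-1}c=1$, and let $1\le q\le\min\{m,n-m\}/12$. Take any deterministic method that uses at most $q$ operations, and any $\delta>0$. Then there are a matrix $B$ satisfying A3 and a run of the method on it for which*

$$\|\tilde z-z_*\|\ge\frac{1-\delta}2\prod_j\rho\bigl(\kappa_{6q}(G_j)\bigr),\tag{4.1}$$

*where $G_1,G_2,\dots$ are the matrices used in the solves of that run.*

*Proof.* A change of variables makes $A=I$. Factor $C=EE^T$ with $E\in\mathbb R^{m\times p}$, and put

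$$\hat B=[B\ \ E],\qquad\hat G=\operatorname{diag}(G,I_p),\qquad\hat x=(x,-E^Ty).$$

Then $\|(x,y)\|=|\hat x|$, and A3 says that $\hat B$ has full row rank. A solve with right-hand side $(f,g)$ becomes

$$\hat G\hat x+\hat B^Ty=(f,0),\qquad\hat B\hat x=g.\tag{4.2}$$

The solution of (1.1) corresponds to $\Pi_{\ker\hat B}\,\hat c$, where $\hat c=(c,0)$. We construct $\hat B$ while answering the method's requests.

*Commitments.* At each stage, $\hat B$ is specified on a subspace $\mathcal X\supset\mathcal X_0=\{0\}\times\mathbb R^p$. Its transpose is specified, and injective, on a subspace $\mathcal Y\subset\mathbb R^m$. The two are compatible, meaning that

$$y^T(\hat Bx)=(\hat B^Ty)^Tx\qquad(x\in\mathcal X,\ y\in\mathcal Y).$$

Initially $\mathcal X=\mathcal X_0$ and $\mathcal Y=\{0\}$. Put

$$\mathcal U=\ker(\hat B|_{\mathcal X}),\qquad\mathcal V=\hat B^T\mathcal Y,\qquad\mathcal R=(\mathcal U+\mathcal V)^\perp,\qquad e=\Pi_{\mathcal R}\hat c.$$

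Compatibility gives $\mathcal U\perp\mathcal V$. Each operation will increase $\dim\mathcal X$ by at most two, and $\dim\mathcal U$ and $\dim\mathcal Y$ by at most one. Note that we may declare $\hat Bu=0$ for any $u\perp\mathcal V$ with $u\notin\mathcal X$.

Such data extend to a matrix of full row rank whenever $\dim\mathcal U\le n+p-m$. Indeed, on a complement of $\mathcal X\cap\mathcal V^\perp$ in $\mathcal V^\perp$, the values of $\hat B$ may be chosen freely in $\mathcal Y^\perp$. Since $\dim\mathcal V^\perp-\dim\mathcal U\ge\dim\mathcal Y^\perp$, we can arrange $\hat B\mathcal V^\perp=\mathcal Y^\perp$. Any further compatible extension is then surjective, by injectivity on $\mathcal Y$.

Initially $|e|=1$. We show that, up to factors arbitrarily close to one, a product need not reduce $|e|$, and a solve need not multiply it by less than $\rho(\kappa_{6q}(G))$.

*Products.* Products that are already specified need no action. For $y\notin\mathcal Y$, take a compatible value $v_0$ and a nonzero $h\perp\mathcal X+\mathcal V+\operatorname{span}\{e\}$. Declare $\hat B^Ty=v_0+\lambda h$. As $\lambda\to\infty$, the direction removed from $\mathcal R$ tends to that of $h$, which is orthogonal to $e$.

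For $x\notin\mathcal X$, the compatible values of $\hat Bx$ form an affine space $d_0+\mathcal Y^\perp$. If one of them lies outside $\hat B\mathcal X$, choose it. This leaves $\mathcal U$ unchanged. Otherwise $d_0=\hat Bx_0$ with $x_0\in\mathcal X$, and $\dim\mathcal X\ge m-q$. Choose a nonzero $h\in\mathcal X\cap\mathcal R$ orthogonal to $e$, and declare $\hat B(x-x_0+\lambda h)=0$ with $\lambda$ large.

*Solves.* Put $t=6q$. If $\kappa_t(G)=1$, the right side of (4.1) is zero and any extension will do. If $\operatorname{rank}G<2t$, then $\ker G$ meets $\ker B$ for every $B$, and we return the failure flag. We also return it if $\hat G$ maps a nonzero vector of $\mathcal U$ into $\mathcal V$, since (4.2) is then singular for every extension. Assume that none of these cases occurs.

If $g\notin\hat B\mathcal X$, choose a compatible $x_g\notin\mathcal X$ and declare $\hat Bx_g=g$. This leaves $\mathcal U$ unchanged. So we may assume $g=\hat Bx_g$ with $x_g\in\mathcal X$. Put $r=(f,0)-\hat Gx_g$.

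Fix $1<\theta<\sqrt{\kappa_t(G)}$, and let $\sigma=(\theta+\theta^{-1})/2$. For all $\omega$ in some open interval not containing zero, $\omega G$ has at least $t$ eigenvalues above $\theta$ and at least $t$ below $1/\theta$. When $\kappa_t(G)=\infty$, this uses the rank condition, and $|\omega|$ is taken large. With $H=\omega\hat G$, $u=\hat x-x_g$, and $v=\omega\hat B^Ty$, equation (4.2) reads

$$Hu+v=\omega r,\qquad\hat Bu=0.$$

First we find $u_0\in\mathcal U$, $v_0\in\mathcal V$, and $w\in\mathcal R$ such that

$$H(u_0+w)+(v_0+w)=\omega r.\tag{4.3}$$

This is possible if the compression of $\hat G+\omega^{-1}\Pi_{\mathcal R}$ to $\mathcal V^\perp$ is nonsingular. Its determinant is a polynomial in $\omega^{-1}$. At $\omega^{-1}=\mathrm i$, a null vector would have zero $\mathcal R$-component, as the imaginary part of the quadratic form shows. Its real and imaginary parts would then lie in $\mathcal U$ and be mapped by $\hat G$ into $\mathcal V$, which we have excluded. So the polynomial is nonzero, and (4.3) is solvable for some $\omega$ in the interval.

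If $w=0$, the pair $(u_0,v_0)$ answers the request without further commitment. Suppose $w\ne0$. Pair the $t$ largest eigenvalues of $\omega G$ with the $t$ smallest. This gives $t$ mutually orthogonal $H$-invariant planes in $\mathcal X_0^\perp$. Each plane contains a vector $h$ with

$$0<\sigma\,h^THh<\min\{|h|^2,|Hh|^2\}.\tag{4.4}$$

To see this, suppose first that the smaller eigenvalue is nonnegative. Take $h\neq0$ with $|Hh|=|h|$, and use the positivity of $H^2-2\sigma H+I=(H-\theta I)(H-\theta^{-1}I)$ on the plane. If the smaller eigenvalue is negative, slightly perturb a nonzero vector with $h^THh=0$.

The three quadratic forms in (4.4) are diagonal on the span of these $t$ vectors. So (4.4) holds for every nonzero vector in that span. Choose one such that

$$h\perp\mathcal X,\qquad h,\,Hh\perp\mathcal U+\mathcal V+\operatorname{span}\{e,w\}.$$

This is possible because there are at most $5q<t$ linear conditions. If $p\ge m/2$, add to $h$ a nonzero $h'\in\mathcal X_0$ orthogonal to $\mathcal U+\mathcal V+\operatorname{span}\{e,w\}$, small enough to preserve (4.4). Finally, scale $h$ so that $h^THh=|w|^2$, and set

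$$u=u_0+w+h,\qquad v=v_0+w-Hh.$$

Then $Hu+v=\omega r$, $u\perp\mathcal V$, $v\perp\mathcal U$, and $u^Tv=0$. Also $v\notin\mathcal V$. The component of $h$ orthogonal to $\mathcal X$ has nonzero inner product with $u$, so $u\notin\mathcal X$.

Declare $\hat Bu=0$. The equations $\omega y^T\hat Bx=v^Tx$ for $x\in\mathcal X$ are consistent, because $v$ is orthogonal to the enlarged $\mathcal U$. They have a solution $y\notin\mathcal Y$:

- If $p<m/2$, their solution set has dimension at least $m-p-2q>\dim\mathcal Y$.
- If $p\ge m/2$, then $v^Th'\ne0$, whereas $y^T\hat Bh'=0$ for all $y\in\mathcal Y$.

Declare $\hat B^Ty=v/\omega$. This answers the request.

The directions removed from $\mathcal R$ are the orthogonal vectors $w+h$ and $w-Hh$. Both have inner product $e^Tw$ with $e$. By (4.4), both have squared length at least $(1+\sigma)|w|^2$. Therefore

$$|e_{\rm new}|^2\ge\Bigl(1-\frac2{1+\sigma}\Bigr)|e|^2=\Bigl(\frac{\theta-1}{\theta+1}\Bigr)^2|e|^2.$$

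Taking $\theta$ close to $\sqrt{\kappa_t(G)}$ gives the claimed factor.

*Conclusion.* After the last operation $e\neq0$, and we form two extensions. In the first, we declare $\hat Be'=0$ for some $e'\in\mathcal R\setminus\mathcal X$ close to $e$.

For the second, note that $e\perp\mathcal U$, so some $y_0$ satisfies $y_0^T\hat Bx=e^Tx$ on $\mathcal X$. Take $y\notin\mathcal Y$ close to $y_0$, and declare $\hat B^Ty$ to be a compatible vector close to $e$.

Complete both to full row rank. The two solutions are arbitrarily close to $\Pi_{\mathcal U}\hat c+e$ and $\Pi_{\mathcal U}\hat c$, respectively. The method has the same output for both, so one of its two errors is at least $|e|/2$, up to an arbitrarily small loss. $\square$

The proof uses a resisting oracle in the manner of [15]. Directions with the Kantorovich angle, as in (4.4), are also used in [13]. There the adversary chooses the preconditioners. Here the method chooses them and the adversary chooses $B$.

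Theorem 4.1 says that different preconditioners do not reinforce one another in the worst case. Products with $B$ contribute the factor one. So does any $G$ with at least $6q$ nonpositive and at least $6q$ nonnegative eigenvalues.

**COROLLARY 4.2.** *Under the assumptions of Theorem 4.1, let $\mathcal G$ be a linear space of symmetric matrices that contains a positive definite matrix. Put $\kappa_t(\mathcal G)=\inf_{G\in\mathcal G}\kappa_t(G)$. For $k\le q$, let $\varepsilon_k$ be the infimum of the worst-case error over deterministic methods that use at most $q$ operations, of which at most $k$ are solves, all with $G\in\mathcal G$. Then*

$$\tfrac12\rho\bigl(\kappa_{6q}(\mathcal G)\bigr)^k\le\varepsilon_k\le\tfrac12\rho\bigl(\kappa_1(\mathcal G)\bigr)^k.$$

*Proof.* Combine Theorems 3.1 and 4.1. $\square$

## 5. The case of randomized methods with prior knowledge of $B$

In Theorem 4.1, the matrix $B$ depends on the method. A method might hope to escape by randomizing, or by inspecting $B$ before it selects its matrices $G$. We now exclude both possibilities under the following assumptions. Let $0<\rho<1$, and let $J=\begin{bmatrix}0&I\\I&0\end{bmatrix}$ have order $2N$.

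**B1** There is $V\in\mathbb R^{n\times2N}$ with $V^TAV=(I-\rho J)^2$.

**B2** $V^TGV$ is diagonal for every admissible $G$. Its entries may have any sign and size.

**B3** $C=0$, $d=0$, and $m=n-N$.

The matrix in B1 has condition number $\kappa$ with $\rho(\kappa)=\rho$. Complete $V$ to a nonsingular matrix $[V\ V_0]$. Let $Q$ be a Haar-distributed orthogonal matrix of order $N$, and let $u$ be an independent uniform unit vector. Define

$$B=\begin{bmatrix}I&-Q&0\\0&0&I\end{bmatrix}[V\ V_0]^{-1},\qquad c=AV(I-\rho J)^{-1}\begin{bmatrix}0\\u\end{bmatrix}.\tag{5.1}$$

Then $c^TA^{-1}c=1$. Methods in this section are assumed to be measurable, and the solver flags every singular matrix.

**THEOREM 5.1.** *Fix $k\ge0$ and $\rho,\tau\in(0,1)$. There are $\alpha>0$ and $N_0$, depending only on these numbers, with the following property. Assume A1 and B1–B3 with $N\ge N_0$, and let the data be given by (5.1). Consider a randomized method that receives an arbitrary string of at most $N^{7/5}$ bits, computed from $B$ before $c$ is drawn, and then uses at most $k$ operations. With probability at least $1-e^{-\alpha N}$,*

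$$\|\tilde z-z_*\|\ge\frac{1-\tau}2\sqrt{1-\rho^2}\;\rho^k.\tag{5.2}$$

For large $N$, the string can hold all $k$ matrices $V^TG_jV$ with $N^{1/3}$ bits per entry. They may therefore be optimized with full knowledge of $B$.

We first simplify the operations. Work in the coordinates $(x_1,x_2,x_3)$ given by $[V\ V_0]$. In a solve, $x_3$ is given by the right-hand side, and a shift of $x_1$ makes the remaining constraint homogeneous. Write $x_2=\xi$, so that $x_1=Q\xi$, and write the first block of multipliers as $Q\zeta$. What remains is a *query*

$$\Gamma_1Q\xi+Q\zeta=r_1,\qquad\Gamma_2\xi-\zeta=r_2,\tag{5.3}$$

with diagonal $\Gamma_1,\Gamma_2$. Eliminating $\zeta$ gives

$$R(Q)\xi=Q^Tr_1+r_2,\qquad R(Q)=Q^T\Gamma_1Q+\Gamma_2.$$

The result of the solve is determined by the *answer* $(\xi,Q\xi,\zeta,Q\zeta)$. The query with $\Gamma_1=0$ and $\Gamma_2=I$ supplies both $Q^Tr_1$ and $Qr_2$, so products are covered as well.

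Call a query *smoothed* if independent nondegenerate Gaussian noise is added to $(r_1,r_2)$. A *history* is an adaptive sequence of nonsingular smoothed queries with their answers, together with disclosures of $Qv$ for vectors $v$ determined by the past. It may also contain randomness independent of $Q$. Let $X$ be an orthonormal basis for the span of all its vectors $\xi,\zeta,v$, and let $Y=QX$. Let $\mu_{X,Y}$ be the uniform measure on the orthogonal matrices that map $X$ to $Y$.

**LEMMA 5.2.** *Given a history whose queries have matrices $R_i$, the law of $Q$ has density proportional to $\psi(Q)=\prod_i|\det R_i(Q)|$ with respect to $\mu_{X,Y}$.*

*Proof.* We use induction. A disclosure preserves this form, because $\mu_{X,Y}$ conditioned on $Qv$ is uniform on the smaller coset.

Consider a smoothed query whose right-hand side has density $\varphi$. The linear map in (5.3) has determinant $\pm\det R(Q)$. So, given $Q$, the pair $(\xi,\zeta)$ has density

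$$\varphi(\Gamma_1Q\xi+Q\zeta,\ \Gamma_2\xi-\zeta)\,|\det R(Q)|.$$

By Bayes' formula, observing $(\xi,\zeta)$ multiplies the density of $Q$ by this expression. Once $Q\xi$ and $Q\zeta$ are disclosed, the first factor is constant. $\square$

For products alone there is no weight, and the lemma reduces to the hidden Haar principle of [6]. The determinant plays the same role as in the Kac–Rice formula [1].

In the next two lemmas, *exponentially small* means at most $e^{-\beta N}$ for all large $N$, where $\beta>0$ and the threshold for $N$ depend only on $\delta$. We use Hoeffding's inequality and concentration on the sphere [14]. The latter states that a 1-Lipschitz function of a uniform unit vector deviates from its mean by more than $s$ with probability at most $2e^{-c_0Ns^2}$, for an absolute $c_0>0$.

**LEMMA 5.3.** *Let $D$ be a uniformly random diagonal sign matrix, and let $w'$ be an independent uniform unit vector in $\mathbb R^N$. Let $F(D)$ and $E(w')$ be subspaces of dimensions at most $\sqrt N$ and $4$. For fixed $\delta>0$, the probability that $|\Pi_{F(D)+E(w')}Dw'|>\delta$ is exponentially small.*

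*Proof.* Call this probability $\pi$. Take $L=\lceil17/\delta^2\rceil$ independent copies $D_1,\dots,D_L$ of $D$, with the same $w'$. By Jensen's inequality, the event holds for all $L$ copies with probability at least $\pi^L$.

Put $w_i=D_iw'$ and $F=\sum_iF(D_i)$. Given the signs, each $w_i$ is uniform on the sphere, and $w_i^Tw_j$ has mean $\operatorname{tr}(D_iD_j)/N$. Hence, outside an exponentially small event,

$$|\Pi_Fw_i|^2\le\delta^2/2,\qquad|w_i^Tw_j|\le1/L\quad(i\ne j).$$

The Gram matrix of the $w_i$ then has norm at most $2$. The orthogonal complement of $F$ in $F+E(w')$ has dimension at most $4$, so

$$\sum_i|\Pi_{F+E(w')}w_i|^2\le L\delta^2/2+8<L\delta^2.$$

The event therefore fails for at least one copy. So $\pi^L$ is exponentially small, and hence so is $\pi$. $\square$

The next lemma is the main step. It says that a single query cannot both find $Qf$ and apply $Q$ to it.

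**LEMMA 5.4.** *Fix $\delta\in(0,1)$. Condition on a history with at most $\ell\le N^{0.46}$ queries and at most $\ell$ columns in $X$. Fix a unit vector $f\perp X$, a vector $a$, and a further query (5.3). The probability that this query is nonsingular and*

$$|\Pi_{\operatorname{span}\{X,f,a,\xi,\zeta\}}\,Qf|>\delta\tag{5.4}$$

*is exponentially small.*

*Proof.* We represent the conditional law of $Q$ in a form that exposes independent signs.

*Representation.* Independently, take a Haar matrix $U$, a uniform sign matrix $D$, and a uniform unit vector $b\perp Y$. Put $\tilde X=[X\ f]$, $\tilde Y=[Y\ b]$, and

$$Z=U\tilde X-D\tilde Y,\qquad S=Z^TU\tilde X=I-(D\tilde Y)^TU\tilde X.$$

The matrix $S$ is almost surely nonsingular. Define

$$Q'=(I-ZS^{-1}Z^T)U,\qquad Q=DQ'.$$

Since $Z^TZ=S+S^T$, the matrix $Q$ is orthogonal, and $Q\tilde X=\tilde Y$.

Given $(D,b,U\tilde X)$, the law of $Q$ is invariant under right multiplication by the stabilizer of $\tilde X$. It is therefore $\mu_{\tilde X,\tilde Y}$, and the unconditional law of $Q$ is $\mu_{X,Y}$. The law of $S$ given $(D,b)$ does not depend on $(D,b)$, so $S$ is independent of $Q$. Let $\ell'\le\ell$ be the number of earlier queries. If we weight the law of $(U,D,b)$ by

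$$\psi(Q)\,|\det S|^{2\ell'},\tag{5.5}$$

then $Q$ acquires the law given by Lemma 5.2.

*The weight has low degree.* Diagonal matrices commute with $D$, so $R_i(Q)=R_i(Q')$. For the diagonal matrices of the $i$th query,

$$\det R_i(Q')=\pm\det M(Q'),\qquad M(Q')=\begin{bmatrix}\Gamma_1&0&I\\0&\Gamma_2&-Q'^T\\I&-Q'&0\end{bmatrix}.$$

Fix $U$, and put $\Sigma=\operatorname{diag}(S,S^T)$. Then $M(Q')=M(U)+L_1\Sigma^{-1}L_2$, where $L_1$, $L_2$, and $\Sigma$ are affine in $D\tilde Y$. Hence

$$(\det S)^2\det M(Q')=\det\begin{bmatrix}M(U)&-L_1\\L_2&\Sigma\end{bmatrix}.$$

The nonconstant entries on the right are confined to a border of at most $2(\ell+1)$ rows and columns. So (5.5) equals $|P|$ for a polynomial $P$ in the $2N$ variables $(D,b)$, of degree at most $\Delta=8(\ell+1)^2$.

Polynomials of this degree, restricted to the product of the cube and the sphere, form a space of dimension $\Lambda\le(2N+1)^\Delta=e^{o(N)}$. This space is invariant under the transitive action of sign changes and rotations. The sum of the squares of an orthonormal basis is therefore the constant $\Lambda$, and

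$$\sup|P|^2\le\Lambda\,\mathbb EP^2\le\Lambda\sup|P|\;\mathbb E|P|.$$

Thus, for fixed $U$, the weighting increases probabilities by a factor of at most $e^{o(N)}$. It suffices to bound the unweighted probability of (5.4), uniformly in $U$.

*The answer lies in a sum of two subspaces.* Generate $b$ as the normalized projection onto $Y^\perp$ of a uniform unit vector $w\in\mathbb R^N$. Then $|b-w|\le\delta/2$ outside an exponentially small event. The vector $w'=Dw$ is uniform and independent of $D$.

The columns of $Q'-U$ lie in the range of $Z$, and those of $(Q'-U)^T$ lie in the range of $U^TZ$. For the new query, therefore,

$$\operatorname{range}\bigl(R(Q)-R(U)\bigr)\subset\operatorname{range}[\,U^TZ\ \ U^T\Gamma_1Z\,].$$

If $\dim\ker R(U)>2(\ell+1)$, the query is always singular and there is nothing to prove. Otherwise, $R(Q)\xi=Q'^TDr_1+r_2$ gives

$$R(U)\xi\in\operatorname{span}\{U^TDr_1+r_2,\ U^TZ,\ U^T\Gamma_1Z\}.$$

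The columns of $Z$ lie in $\operatorname{span}\{U\tilde X,DY,w'\}$, and $\zeta=\Gamma_2\xi-r_2$. Apply the pseudoinverse $R(U)^+$ and include $\ker R(U)$. We obtain

$$\operatorname{span}\{X,f,a,\xi,\zeta\}\subset F(D)+E(w').$$

Here $E(w')$ is spanned by the four vectors $\Gamma_2^iR(U)^+U^T\Gamma_1^jw'$ with $i,j\in\{0,1\}$. The space $F(D)$ is spanned by all the remaining vectors. These do not involve $w'$, and there are at most $13(\ell+1)\le\sqrt N$ of them for large $N$. Since $Qf=b$ and $w=Dw'$, Lemma 5.3 with $\delta/2$ completes the proof. $\square$

*Proof of Theorem 5.1.* Call a run *successful* if it violates (5.2). By averaging, we may fix the random bits of the method.

*The solution.* We have $x_*=V(Q\xi,\xi)$, where $\xi$ minimizes

$$|(Q-\rho I)\xi|^2+|(I-\rho Q)\xi-u|^2.$$

The matrix $\Phi=(Q-\rho I)(I-\rho Q)^{-1}$ is orthogonal, so $(I-\rho Q)\xi=u/2$. Let $a$ be twice the first block of $(I-\rho J)^{-1}V^TA\tilde x$, where $\tilde x$ is the output. The columns of $V(I-\rho J)^{-1}$ are $A$-orthonormal. Hence

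$$2\|\tilde z-z_*\|\ge|\Phi u-a|,\qquad\Phi u=-\rho u+(1-\rho^2)\sum_{j\ge1}\rho^{j-1}Q^ju.\tag{5.6}$$

*One smoothed run.* Consider a method without prior information whose queries are all smoothed. Stop it as unsuccessful if a query is singular. We follow it for $K>k$ rounds, possibly after some earlier history, and pad it with queries having $\Gamma_1=0$ and $\Gamma_2=I$.

Let $f_1$ be the normalized projection of $u$ onto $X^\perp$. In round $j$, perform the $j$th query and add the disclosure of $Qf_j$ to the history. In round $k+1$, also add the disclosure of $Qa$. After round $j$, let $f_{j+1}$ be the normalized projection of $Qf_j$ onto the new $X^\perp$. If one of these projections vanishes, take any unit vector in $X^\perp$ instead.

Call the run *regular* if each of these $K+1$ projections removes a component of length at most $\delta$. We apply concentration on the sphere to $u$, and Lemma 5.4 to each round after conditioning on its noise. This shows that a completed irregular run has conditional probability at most $e^{-\beta N}$, for some $\beta=\beta(K,\delta)>0$ and all large $N$. The bound holds as long as the history stays within the size allowed by that lemma.

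In a regular run, $f_1,\dots,f_{K+1}$ are orthonormal, and $|Q^ju-f_{j+1}|\le2\delta(j+1)$ for $j\le K$. Moreover, $a$ is orthogonal to $f_{k+2},\dots,f_{K+1}$. Projecting onto the span of these last vectors in (5.6) gives

$$|\Phi u-a|\ge(1-\rho^2)\Bigl(\sum_{j=k+1}^K\rho^{2j-2}\Bigr)^{1/2}-6\delta(K+1)-2\rho^K.$$

Choose $K$ large and then $\delta$ small, so that the right side is at least $(1-\tau)\sqrt{1-\rho^2}\,\rho^k$. Then no regular run is successful.

*Many runs.* Perform $\nu=\lceil N^{0.45}\rceil$ such runs with the same $Q$ and independent vectors $u$. The methods may differ between runs. The combined history has at most $4K\nu\le N^{0.46}$ queries and columns for large $N$. Therefore

$$\mathbb P(\text{all }\nu\text{ runs succeed})\le e^{-\beta N\nu}.\tag{5.7}$$

*Removing the noise.* Bound (5.7) also holds for exact queries, again counting a singular query as a failure. Indeed, the queries and outputs are finitely many measurable functions of $u$ and the earlier answers. By the theorems of Lusin and Tietze, we can replace them by continuous functions while changing the exact runs only on an event of arbitrarily small probability.

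For these continuous functions, the smoothed runs converge to the exact runs as the noise tends to zero, whenever the exact queries are nonsingular. Success is a strict inequality, so Fatou's lemma gives the claim.

*Prior information and flags.* Let $\pi$ be the success probability of the original method. By Jensen's inequality, it succeeds on $\nu$ independent right-hand sides with the same $Q$ with probability at least $\pi^\nu$.

Fix a value of the string and a pattern of failure flags for these runs. This defines methods without prior information, which skip the flagged solves. Apply (5.7) to them, and sum over all strings and patterns:

$$\pi^\nu\le2^{N^{7/5}+1+k\nu}\,e^{-\beta N\nu}.$$

Since $N^{7/5}/\nu=o(N)$, we obtain $\pi\le e^{-\beta N/2}$ for large $N$. $\square$

The last step is the multi-instance technique for removing advice; see [5]. The constant in (5.2) is sharp for the data (5.1), because $k$ products suffice to compute the series (5.6) through $Q^ku$.

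## 6. Examples

In the first two examples, $A_0$ is a positive definite matrix of order $n_0$. The set $\mathcal G_0$ is a linear space of symmetric matrices containing a positive definite one. Let $\kappa_*$ be the best condition number that a member of $\mathcal G_0$ achieves for $A_0$.

*Example* 6.1 (exact minimax error). Let $A=I_r\otimes A_0$ with $r\ge12q$. Let $\mathcal G$ consist of the block diagonal matrices whose $r$ blocks are chosen independently from $\mathcal G_0$. This includes the class of all diagonal $G$.

The eigenvalues discarded in $\kappa_{6q}(G)$ belong to at most $12q-2$ blocks. So some block keeps its whole spectrum, and $\kappa_{6q}(G)\ge\kappa_*$. Under the assumptions of Corollary 4.2, we conclude that for every $C$,

$$\varepsilon_k=\frac12\Bigl(\frac{\sqrt{\kappa_*}-1}{\sqrt{\kappa_*}+1}\Bigr)^k.$$

By (2.1), projected conjugate gradients with one $G$ is within a factor of four of this optimum.

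*Example* 6.2 (randomized methods, any structure). Let $r=2n_0N$ and $A=I_r\otimes A_0$, and admit all $I_r\otimes G_0$ with $G_0\in\mathcal G_0$. We show that, for every $1<\kappa<\kappa_*$, assumptions B1–B2 hold with some $\rho>\rho(\kappa)$ independent of $N$. The argument is the duality for optimal scaling, which goes back to [11].

By a congruence, take $A_0=I$. The compact convex set $\{H:\kappa^{-1}I\preceq H\preceq I\}$ misses $\mathcal G_0$. So some symmetric $W$, orthogonal to $\mathcal G_0$ in the trace inner product, has $\operatorname{tr}(WH)>0$ on this set. Its positive and negative parts satisfy

$$\operatorname{tr}W_+>\kappa\operatorname{tr}W_->0,\qquad\operatorname{tr}(G_0W_+)=\operatorname{tr}(G_0W_-)\quad(G_0\in\mathcal G_0).$$

Let $v_\pm$ stack the columns of $W_\pm^{1/2}$ on two disjoint sets of $n_0$ blocks. The vectors $v_-+v_+$ and $v_--v_+$ are orthogonal with respect to every admissible $G$. They have equal $A$-norms, and their $A$-Gram matrix has condition number $\operatorname{tr}W_+/\operatorname{tr}W_-$. After scaling, $N$ disjoint copies of this pair form $V$.

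Thus, as $N\to\infty$, the optimal rate is $\rho(\kappa_*)$ even for the methods of Theorem 5.1.

*Example* 6.3 (the choice $G=\operatorname{diag}(A)$). Let $A$ be the five-point matrix on a square grid, with diagonal $4+\sigma$, $\sigma>0$, and off-diagonal entries $-1$. Admit all diagonal $G$.

Choose $N$ disjoint, mutually nonadjacent $s\times s$ patches, and split the lowest eigenvector of each into its red and black parts. After scaling, these vectors satisfy B1–B2 with

$$\frac{2\rho}{1+\rho^2}=\frac{4\cos(\pi/(s+1))}{4+\sigma}.$$

As $s\to\infty$, this $\rho$ tends to $\rho(1+8/\sigma)$. That is the rate guaranteed by (2.1) for a multiple of $\operatorname{diag}(A)$, the type of preconditioner used in the experiments of [8]. On large grids, no method covered by Theorem 5.1 improves on this rate for all $B$.

## 7. Conclusions

For positive definite $A$ and deterministic methods, we have determined the worst-case value of a constraint-style solve, within the dimension limits of Theorem 4.1. Apart from outlying eigenvalues, it is the factor $\rho(\kappa)$ of the matrix $G$ used, whatever was done before. Under B1–B3 and in large dimension, randomization and substantial preprocessing of $B$ do not improve the rate $\rho$.

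Three questions remain open. We do not know whether the randomized rate is $\rho(\kappa_*)$ in the full generality of Example 6.1. We have not treated matrices $A$ that are definite only on the constraint space. Finally, our constraint matrices are dense, and we do not know whether the same bounds hold for sparse $B$.
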